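\documentclass[english]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\PHP}{\mathrm{PHP}}

\begin{document}
\title{Optimal Tree Resolution Refutations of the Pigeonhole Principle
Have Size $(\Theta(N/\log N))^N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Cut elimination by the {\em CERES method} assembles a proof along a tree-like
resolution refutation. For the {\em Non-injectivity Assertion} (NiA), a
schematic infinitary pigeonhole principle with $N$ holes, Cerna and Leitsch
found a refutation of factorial size. The best tree-like refutations previously
known for the propositional pigeonhole principle are also of factorial size. We
show that $N!$ is too large by a superexponential factor. In both settings the
smallest tree-like refutation has size $N!\,(c_N/\ln N)^N$, where
$1-o(1)\leq c_N\leq 4+o(1)$. This holds for any number $m>N$ of pigeons, with or
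without the functional and onto clauses. The upper bound comes from an explicit
branching strategy, and the lower bound from the matching polynomial. We also
show that Cerna and Leitsch's count of pigeon clauses is exactly optimal when
all pigeons must treat the holes in one fixed order. Finally, the NiA clause set
has no refutation in the original language of resolution proof schemata when
numeric arguments are built from zero, successor and variables.
\end{abstract}

\section{Introduction}\label{sec:intro}

Gentzen's cut elimination theorem~\cite{Gentzen} removes the lemmata from a
proof, and the price is paid in size. The CERES method of Baaz \&
Leitsch~\cite{CERES} locates this price in a single object. It extracts an
unsatisfiable {\em characteristic clause set} from the proof, refutes it by
resolution, and attaches a piece of the original proof, a {\em projection}, to
each leaf of the ground refutation tree. The result is an {\em atomic cut normal
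form} (ACNF). How small an ACNF the method can produce is therefore a question
about tree-like resolution.

Dunchev et al.~\cite{DLRW} extended the method to {\em proof schemata}, which
are recursively specified sequences of proofs. As a case study, Cerna \&
Leitsch~\cite{CL15} analysed the {\em Non-injectivity Assertion} (NiA): a
function from the natural numbers to a set of $N=n+1$ values takes some value
twice. They extracted a clause set schema $C(n)$ and refuted every instance of
it. Their refutation uses the clause expressing totality of the function
\[
a(N)=\sum_{j=0}^{N}\frac{N!}{j!}
\]
times. They left open whether some refutation of $C(n)$ fits the schematic
language of~\cite{DLRW}, and proposed the growth rate of the ACNF as a guide to
designing a stronger language. Stronger languages were subsequently
developed~\cite{Cerna16,CLL}, the first of them expressly for this example. This
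leaves the question whether the factorial belongs to the clause set or only to
the refutation that was found.

The same question is older in propositional proof complexity.
Haken~\cite{Haken} proved that resolution refutations of the pigeonhole
principle have exponential size. For tree-like refutations, which correspond to
backtracking (DPLL) searches, Buss \& Pitassi~\cite{BP} proved an exponential
bound for any number of pigeons. Iwama \& Miyazaki~\cite{IM} raised the bound to
$2^{\Omega(N\log N)}$, Dantchev \& Riis~\cite{DR} obtained this for any number
of pigeons, and Beyersdorff et al.~\cite{BGL} gave a proof by games. The
sharpest estimates known to us, for $N+1$ pigeons, are the lower bound
$(N/(4\log^2N))^N$ and the upper bound $O(N^2\,N!)$ of Miyazaki \&
Iwama~\cite{MI}. They differ by a factor of $(\log N)^{\Theta(N)}$. A factorial
is what one would expect here, since a tree cannot share work between different
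ways of filling the holes.

In this work we show that neither estimate is the truth, and we determine the
growth rate up to a simply exponential factor. For large $N$, the least size $T$
of a tree-like refutation satisfies
\[
\left(\frac{N}{e\ln N}\right)^{N}\;\leq\;T\;\leq\;
\left(\frac{(4+o(1))\,N}{e\ln N}\right)^{N}.
\]
This holds for $C(N-1)$, and for the propositional principle with any number
$m>N$ of pigeons, with or without the functional and onto clauses
(Thm.~\ref{thm:main}). Thus a good choice of branching variables beats
exhaustive placement of the pigeons by a factor of $(\Theta(\log N))^N$, and no
choice does better. The saving depends on varying the order in which holes are
treated. If all pigeons treat them in one fixed order, then the number $a(N)$
of~\cite{CL15} is the exact minimum (Thm.~\ref{thm:ordered}).

Both bounds come from studying the {\em negative} answers on a branch of the
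search. For the upper bound we show that, once $u$ pigeons have all rejected the
same $u$ holes, the search can be finished with $u$ holes left unfilled. A
branch then either contains a large such block and places few pigeons, or it
does not and has few alternatives at each placement. For the lower bound we
weight each node by the matching polynomial~\cite{HL} of its graph of negative
answers. The positivity property we need is due to Shearer~\cite{Shearer} and
comes from the theory of the Lov\'asz local lemma; see also Scott \&
Sokal~\cite{SS}. Giving unequal weights to the two answers is the idea behind
the games of~\cite{BGL}.

Relating $C(n)$ to the propositional principle also yields a short negative
answer to the expressibility question of~\cite{CL15}, for schemata whose numeric
arguments are built from zero, successor and variables (Thm.~\ref{thm:schema}).

The rest of the paper is arranged as follows. In Sec.~\ref{sec:prelim}, we
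define tree refutations and the clause sets. In Sec.~\ref{sec:extract}, we
translate between $C(n)$ and the propositional principle. In
Sec.~\ref{sec:ordered}, we analyse ordered refutations. In Sec.~\ref{sec:upper}
\& \ref{sec:lower}, we prove the upper and the lower bound. In
Sec.~\ref{sec:growth}, we state the resulting growth rate and treat resolution
proof schemata. Sec.~\ref{sec:concl} lists what remains open. Two auxiliary
proofs are given in the Appendix.

\section{Tree Refutations and the NiA Clause Set Schema}\label{sec:prelim}

In this section we fix the proof system and the clause sets. A {\em clause} is a
sequent $\Pi\vdash\Delta$, where $\Pi$ and $\Delta$ are finite sets of atoms.

\subsection{Tree refutations and decision trees}

\begin{definition}[Tree refutation]
A {\em tree refutation} of a clause set $\mathcal C$ is a finite binary tree of
clauses with root $\ \vdash\ $ whose leaves are ground instances of clauses of
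$\mathcal C$. Each inner node has a ground atom $P$ as its {\em pivot}, and is
obtained from its premises $\Pi\vdash\Delta$ and $\Pi'\vdash\Delta'$ as
\[
\Pi\cup(\Pi'\setminus\{P\})\ \vdash\ (\Delta\setminus\{P\})\cup\Delta'.
\]
The {\em size} of a tree is its number of leaves.
\end{definition}

A tree-like first-order resolution refutation takes this form once its unifiers
are applied and its remaining variables are read as constants.

\begin{definition}[Decision tree]
A {\em decision tree} for $\mathcal C$ is a finite binary tree in which every
inner node asks a ground atom and has a {\em yes-child} and a {\em no-child}. No
atom is asked twice on a branch. Every leaf is labelled by a ground instance
$\Pi\vdash\Delta$ of a clause of $\mathcal C$ which is {\em falsified} there: on
the branch to the leaf, all atoms of $\Pi$ were answered yes and all atoms of
$\Delta$ were answered no.
\end{definition}

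The following correspondence is standard, see e.g.~\cite{LNNW,IM}. By
{\em pruning} we mean repeatedly replacing an inner node by one of its two
subtrees.

\begin{lemma}\label{lem:dt}
A tree refutation of $\mathcal C$ can be pruned to a decision tree for
$\mathcal C$, and conversely, with pivots corresponding to the atoms asked.
\end{lemma}
\begin{proof}
Start at the root of a refutation. At a node with pivot $P$, move to the first
premise if $P$ is answered no and to the second if it is answered yes. If $P$
was answered earlier, keep only the corresponding premise. The current clause is
always falsified.

Conversely, working from the leaves, attach to each node of a decision tree a
derivation of a clause falsified at that node. If the clause of one child does
not contain the atom asked, keep its derivation. Otherwise resolve the clauses
of the two children on this atom. \qed
\end{proof}

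\subsection{The clause sets}

The clause set $C(n)$ extracted from the NiA-schema in~\cite{CL15} is the
following, where $\alpha,\beta,\gamma$ are variables and both $\leq$ and $=$ are
uninterpreted predicates:
\[
\begin{array}{ll}
(C1) & \vdash\alpha\leq\alpha\\
(C2) & \max(\alpha,\beta)\leq\gamma\vdash\alpha\leq\gamma\\
(C3) & \max(\alpha,\beta)\leq\gamma\vdash\beta\leq\gamma\\
(C4_h)\quad & f(\beta)=\overline h,\ f(\alpha)=\overline h,\
   s(\beta)\leq\alpha\vdash\qquad(0\leq h\leq n)\\
(C5) & \vdash f(\alpha)=\overline 0,\ldots,f(\alpha)=\overline n
\end{array}
\]
Throughout, $N=n+1\geq1$ and $m>N$.

\begin{definition}[Pigeonhole principle]
The clause set $\PHP^m_N$ has atoms $x_{p,h}$ for {\em pigeons} $0\leq p<m$ and
{\em holes} $0\leq h<N$. It consists of the {\em pigeon clauses}
$\vdash x_{p,0},\ldots,x_{p,N-1}$ and the {\em hole clauses}
$x_{p,h},x_{q,h}\vdash$ for $p\neq q$. Its {\em variants} are obtained by adding
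none, one or both of two further families: the {\em functional clauses}
$x_{p,h},x_{p,h'}\vdash$ for $h\neq h'$, and the {\em onto clauses}
$\vdash x_{0,h},\ldots,x_{m-1,h}$.
\end{definition}

A leaf labelled by a pigeon clause is a {\em pigeon leaf}. A node of a decision
tree is {\em consistent} if the pairs $(p,h)$ answered yes on the way to it form
a matching, i.e.\ no two of them share a pigeon or a hole. The pigeons and holes
outside this matching are {\em free}, and the other holes are {\em occupied}. We
say that $p$ has {\em rejected} $h$ if $x_{p,h}$ was answered no. A consistent
node falsifies no hole clause and no functional clause.

\begin{definition}[Ordered tree]
A tree refutation or decision tree for $\PHP^m_N$ is {\em ordered} if, on every
branch read from the root and for every pigeon $p$, the pivots or questions
$x_{p,h}$ occur with strictly decreasing $h$. For $C(n)$ we require the same of
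the atoms $f(t)=\overline h$, for every ground term $t$.
\end{definition}

Different pigeons may be interleaved arbitrarily. By symmetry, any other common
order of the holes would serve equally well. Pruning preserves orderedness.

\section{Extraction of the Pigeonhole Principle from $C(n)$}\label{sec:extract}

A refutation of $C(n)$ may use arbitrarily many terms, nested in any way. We
show that this freedom amounts to the choice of the number of pigeons.

\begin{lemma}\label{lem:down}
Every tree refutation of $C(n)$ yields, for some $m>N$, a decision tree for
$\PHP^m_N$ of no greater depth which has at most as many pigeon leaves as the
refutation has leaves $(C5)$. If the refutation is ordered, so is the decision
tree.
\end{lemma}
\begin{proof}
Pass to a decision tree by Lem.~\ref{lem:dt}. Give each ground term a numerical
value by $v(s(t))=v(t)+1$, by $v(\max(t,t'))=\max\{v(t),v(t')\}$, and by $v(t)=0$
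for all other terms. Answer $t\leq t'$ with yes exactly if $v(t)\leq v(t')$.
Answer no to every other atom which is not of the form $f(t)=\overline h$ with
$0\leq h\leq n$. Prune the tree according to these answers.

All instances of $(C1)$--$(C3)$ are true under the fixed answers, so none of
them labels a remaining leaf. If an instance of $(C4_h)$ remains, then its atom
$s(t)\leq t'$ is true, and hence $t\neq t'$. Take as pigeons the terms $t$ for
which some $f(t)=\overline h$ occurs in the tree, adding unused pigeons if
necessary, and read this atom as $x_{t,h}$. The remaining leaves $(C4_h)$
falsify hole clauses, and the leaves $(C5)$ become pigeon leaves. \qed
\end{proof}

\begin{lemma}\label{lem:up}
Every tree refutation of $\PHP^{N+1}_N$ of size $L$ yields a tree refutation of
$C(n)$ of size at most $(N+2)L$, with one leaf $(C5)$ for each pigeon leaf and
no others. If the former is ordered, so is the latter.
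\end{lemma}
\begin{proof}
Let $t_0$ be a constant and $t_{p+1}=\max(s(t_p),t_p)$. Replace $x_{p,h}$ by
$f(t_p)=\overline h$. The pigeon clauses become instances of $(C5)$. For $p<q$,
start from the instance $\vdash t_q\leq t_q$ of $(C1)$. Resolving $q-p-1$ times
with $(C3)$ gives $\vdash t_{p+1}\leq t_q$, and resolving with $(C2)$ gives
$\vdash s(t_p)\leq t_q$. One step with $(C4_h)$ gives the hole clause. This
derivation has $q-p+2\leq N+2$ leaves, and all its pivots are $\leq$-atoms. \qed
\end{proof}

\section{Analysis of Ordered Refutations}\label{sec:ordered}

We first show that the count obtained in~\cite{CL15} cannot be lowered, even by
one, as long as the holes are treated in a fixed order.

\begin{theorem}\label{thm:ordered}
For all $m>N\geq 1$, the least number of pigeon leaves in an ordered tree
refutation of $\PHP^m_N$ is $a(N)$. This is also the least number of leaves
$(C5)$ in an ordered tree refutation of $C(N-1)$.
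\end{theorem}
\begin{proof}
By Lem.~\ref{lem:dt}, \ref{lem:down} \& \ref{lem:up} it suffices to consider
ordered decision trees for $\PHP^m_N$.

For the upper bound, take the pigeons $0,\ldots,N$ in turn and ask each about
the holes in decreasing order. Move to the next pigeon at the first yes, and
stop as soon as a clause is falsified. The pigeon leaves correspond to the
sequences of at most $N$ distinct holes, and there are $a(N)$ such sequences.

For the lower bound, add infinitely many pigeons which are never asked. At a
consistent node, call a free pigeon $p$ {\em live} if the holes it has been
asked about are exactly those $h\geq c_p$, for some $0\leq c_p\leq N$. Let $R_p$
be the set of free holes below $c_p$. These sets are nested. List the live
pigeons as $p_1,p_2,\ldots$ so that $z_i=|R_{p_i}|$ is nondecreasing, and put
\[
d_i=\max\{z_i-i+1,\,0\},\qquad \Psi=\sum_{j\geq0}d_1d_2\cdots d_j .
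\]
The sum is finite because $d_{N+1}=0$, and at the root $\Psi=a(N)$. We show by
induction from the leaves that the subtree at a consistent node has at least
$\Psi$ pigeon leaves.

A consistent leaf is a pigeon leaf. Its pigeon $p$ is live with $R_p=\emptyset$,
so $\Psi=1$.

Now let the node ask $x_{p,h}$. There are three cases in which the no-child
alone suffices. If $p$ is not live, then by orderedness it is not live at the
no-child either, and $\Psi$ is unchanged. If $p$ is live and $h<c_p-1$, then $p$
ceases to be live, and deleting it from the list decreases no $z_i$. If $p$ is
live and $h=c_p-1$ is occupied, then $\Psi$ is again unchanged.

In the remaining case $p$ is live and $h=\max R_p$, so both children are
consistent. Choose the list so that $p=p_i$ comes first among the live pigeons
with the set $R_p$. Then $h\in R_{p_j}$ exactly if $j\geq i$. At the no-child
$z_i$ decreases by one. At the yes-child $p_i$ is removed and all later $z_j$
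decrease by one, which deletes $d_i$ from the sequence $d_1,d_2,\ldots$. Both
lists remain sorted. If $d_i=0$, the no-child has the same value of $\Psi$.
Otherwise its value is smaller by exactly
\[
d_1\cdots d_{i-1}\,(1+d_{i+1}+d_{i+1}d_{i+2}+\cdots),
\]
and all these terms occur in the value of $\Psi$ at the yes-child. \qed
\end{proof}

\section{Refutation of the Pigeonhole Principle below the Factorial}
\label{sec:upper}

In this section we construct a small decision tree for $\PHP^{N+1}_N$. We
describe it as a deterministic procedure, in which every unspecified choice is
resolved by taking the least index.

The procedure asks $x_{p,h}$ only when $p$ and $h$ are both free. If the atom
was asked before, the earlier answer, necessarily no, is reused. The yes answers
thus form a matching, and there is always one more free pigeon than there are
free holes. The aim is to find a {\em stuck} pigeon, that is, a free pigeon
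which has rejected all free holes.

\begin{definition}[Offer]
To {\em offer} a free pigeon $p$ to a set $B$ of free holes is to ask $x_{p,h}$
for the holes $h\in B$ in turn, stopping at the first yes. The offer
{\em succeeds} if there is a yes and {\em fails} otherwise. Its {\em width} is
$|B|$. Offering a free hole to a set of free pigeons is defined symmetrically.
\end{definition}

\begin{definition}[Block]
A {\em block} is a pair $(S,A)$ of a set of free pigeons and a set of free holes
such that every pigeon in $S$ has rejected every hole in $A$. It is a
{\em $u$-block} if $|S|=|A|=u$.
\end{definition}

The first step is to show that a $u$-block saves $u$ successful offers. The
block splits the free holes into two parts. One part must turn out to be
overcrowded, and only that part has to be refuted.

\begin{lemma}\label{lem:finish}
Given $u,b\geq0$, suppose that exactly $u+b$ holes are free and that there is a
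$u$-block. Then a stuck pigeon can be found with at most $u+b+2$ offers, each of
width at most $b$, of which at most $b$ succeed.
\end{lemma}
\begin{proof}
Call a free pigeon {\em confined} to a set $D$ of free holes if it has rejected
all free holes outside $D$. Suppose that $j+1$ pigeons are confined to $D$,
where $|D|=j$. Offer them in turn to the holes of $D$ which are still free. Some
offer must fail, and its pigeon is then stuck. We call this {\em exhausting} $D$.
It takes at most $j+1$ offers of width at most $j$, of which at most $j$ succeed.

Let $(S,A)$ be the $u$-block and let $B$ consist of the $b$ free holes outside
$A$. The pigeons of $S$ are confined to $B$. If $b<u$, we exhaust $B$.

Suppose that $b\geq u$. There are $b+1$ free pigeons outside $S$. Offer them in
turn to the holes of $B$ which are still free, until $b-u+1$ offers have
succeeded or $u+1$ have failed. One of these happens within $b+1$ offers.

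In the first case only $u-1$ holes of $B$ are still free, and the $u$ pigeons of
$S$ are confined to them. We exhaust these holes, and at most
$(b-u+1)+(u-1)=b$ offers succeed in all. In the second case the $u+1$ pigeons
whose offers failed are confined to $A$. We exhaust $A$, and at most
$(b-u)+u=b$ offers succeed in all. In either case the exhaustion adds at most
$u+1$ offers, of width at most $u\leq b$. \qed
\end{proof}

We cannot force a large block to appear, since any question may be answered
yes. However, an attempt to build an $r$-block only needs offers of width at
most $r$. We therefore try to build blocks of increasing size, and keep the last
completed one untouched while working on the next.

\begin{definition}[Block procedure]\label{def:proc}
Fix $0<\varepsilon\leq1$, and let $r_0=0$ and
$r_{i+1}=\lfloor(1+\varepsilon)r_i\rfloor+1$. The procedure runs in stages
$i=1,2,\ldots$. Stage $i$ begins with a {\em stored} $r_{i-1}$-block, which is
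empty for $i=1$, and with the {\em working} block
$(S,A)=(\emptyset,\emptyset)$. A free pigeon or hole is {\em unused} if it lies
in neither of these two blocks. The stage repeatedly performs the first
applicable step of the following list.
\begin{enumerate}
\item If at most $r_{i-1}+r_i$ holes are free, apply Lem.~\ref{lem:finish} to
the stored block and stop.
\item If $|S|<r_i$, offer an unused pigeon to $A$. If the offer fails, add the
pigeon to $S$. If it succeeds, remove the newly occupied hole from $A$.
\item If $|A|<r_i$, offer an unused hole to $S$. If the offer fails, add the
hole to $A$. If it succeeds, remove the newly placed pigeon from $S$.
\item Otherwise store $(S,A)$ in place of the stored block and begin stage $i+1$.
\end{enumerate}
\end{definition}

Steps 2 and 3 are reached only if more than $r_{i-1}+r_i$ holes and pigeons are
free, so the required unused pigeon or hole exists. These steps keep $(S,A)$ a
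block and leave the stored block intact. The procedure terminates: at most $N$
offers succeed, each failure in step 2 or 3 enlarges the working block, and the
$r_i$ are unbounded. A {\em run} is the sequence of answers received in a
complete execution.

\begin{lemma}\label{lem:runs}
At most $2^{2N+6r_i/\varepsilon}\;r_i^{\,N-r_{i-1}}$ runs stop in stage $i$.
\end{lemma}
\begin{proof}
Write $r=r_i$ and $u=r_{i-1}$. Consider a run which stops in stage $i$, and let
$k=u+b$ be the number of free holes when step 1 is applied. Then $0\leq b\leq r$.
By Lem.~\ref{lem:finish}, all offers of the run have width at most $r$, and the
number of successful ones is at most $(N-k)+b=N-u$.

We next bound the total number of offers. In stage $j$, the quantity $|S|+|A|$
starts at $0$ and never exceeds $2r_j$. In steps 2 and 3 it rises by one with
each failure and falls by one with each success. So in these steps of stage $j$
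the failures outnumber the successes by at most $2r_j$. Since
$r_{j+1}\geq(1+\varepsilon)r_j$, we have
$\sum_{j\leq i}r_j\leq(1+1/\varepsilon)r\leq2r/\varepsilon$. Including the at
most $k+2$ offers of step 1, the number of offers is at most
\[
2(N-k)+4r/\varepsilon+(k+2)\;\leq\;2N+6r/\varepsilon .
\]

Record for each offer whether it succeeded, and for each successful offer the
position of the yes within it. Pad the first record to a binary word of length
$\lfloor2N+6r/\varepsilon\rfloor$, and the second to a word of length $N-u$ over
$\{1,\ldots,r\}$. The run can be recovered from these two words by executing the
procedure, which gives the bound. \qed
\end{proof}

The bound of Lem.~\ref{lem:runs} is largest when $r_i$ is about $N/\ln N$. The
calculation is carried out in Sec.~\ref{app:estimate} and gives the following.

\begin{lemma}\label{lem:estimate}
Given $0<\varepsilon\leq1$, for all sufficiently large $N$ the block procedure
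has at most
\[
(N+1)(2N+1)\left(\frac{4(1+2\varepsilon)N}{e\ln N}\right)^N
\]
runs.
\end{lemma}

\begin{theorem}\label{thm:upper}
$\PHP^{N+1}_N$ has a tree refutation of size at most
$\bigl((4+o(1))N/(e\ln N)\bigr)^N$.
\end{theorem}
\begin{proof}
Every run ends with a stuck pigeon $p$. Ask the atoms $x_{p,h}$ which have not
yet been asked, stopping at the first yes. All these holes $h$ are occupied, so
a yes falsifies a hole clause. If there is no yes, the pigeon clause of $p$ is
falsified. We obtain a decision tree with at most $N+1$ leaves for each run. Now
apply Lem.~\ref{lem:estimate} \& \ref{lem:dt}, and note that $\varepsilon$ can be
taken arbitrarily small. \qed
\end{proof}

\section{A Lower Bound from the Matching Polynomial}\label{sec:lower}

We now show that no other use of the negative answers, and no supply of further
pigeons, improves on Sec.~\ref{sec:upper} by more than a simply exponential
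factor. As in Sec.~\ref{sec:ordered}, we assign a value to each consistent node.
The negative answers may now form an arbitrary bipartite graph, and the value
has to take its whole structure into account.

Fix an integer $\lambda\geq2$. By a {\em graph} we mean a set of pairs $(p,h)$,
its {\em edges}. For an edge $g$, let $\Gamma(g)$ be the set of all edges which
share a pigeon or a hole with $g$, including $g$ itself.

\begin{definition}[Positive graph]
For a graph $H$ let
\[
Z(H)=\sum_{M\subseteq H,\ M\text{ a matching}}(-1/\lambda)^{|M|},
\]
where the empty matching is included. We call $H$ {\em positive} if $Z(H')>0$
for all $H'\subseteq H$.
\end{definition}

Splitting the matchings according to whether they contain $g$ gives
\begin{equation}\label{eq:rec}
Z(H\cup\{g\})=Z(H)-\frac1\lambda\,Z(H\setminus\Gamma(g))
\qquad\text{for }g\notin H .
\end{equation}
The next lemma is a special case of known properties of the independent set
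polynomial~\cite{Shearer,SS}. A proof is included in Sec.~\ref{app:shearer}.

\begin{lemma}\label{lem:shearer}
Let $H$ be a positive graph.
\begin{enumerate}
\item[(i)] If $H'\subseteq H$, then $Z(H)\leq Z(H')$.
\item[(ii)] If $g\notin H$ and $Z(H\cup\{g\})>0$, then $H\cup\{g\}$ is positive.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
Given $m>N\geq1$ and an integer $\lambda\geq2$, every decision tree for a
variant of $\PHP^m_N$ has at least $\lambda^{N-\lambda+2}$ leaves labelled by
pigeon or onto clauses.
\end{theorem}
\begin{proof}
At a consistent node, let $k$ be the number of free holes, and let $H$ be the
graph of all $(p,h)$ such that $p$ and $h$ are free and $p$ has rejected $h$. We
show by induction from the leaves that, if $H$ is positive, the subtree at the
node has at least
\[
\Phi=\lambda^{k-\lambda+2}\,Z(H)
\]
leaves labelled by pigeon or onto clauses. At the root $k=N$ and $H=\emptyset$,
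so this proves the theorem.

A consistent leaf falsifies a pigeon clause or an onto clause. In the first case
a free pigeon has rejected all $k$ free holes. In the second a free hole has been
rejected by all free pigeons, of which there are more than $k$. In both cases
$H$ contains a star with $k$ edges, and the value of $Z$ on this star is
$1-k/\lambda$. By Lem.~\ref{lem:shearer}(i),
\[
0<Z(H)\leq1-k/\lambda .
\]
Hence $j=\lambda-k$ is a positive integer, and
$\Phi\leq j\lambda^{1-j}\leq j2^{1-j}\leq1$.

Now let the node ask $x_{p,h}$. If $p$ and $h$ are not both free, the no-child
has the same $k$ and $H$, and the induction hypothesis applies to it. Otherwise
let $g=(p,h)$. Then $g\notin H$ and both children are consistent. The yes-child
has $k-1$ free holes and the positive graph $H\setminus\Gamma(g)$. It contributes
at least $\lambda^{k-\lambda+1}Z(H\setminus\Gamma(g))$ leaves. The no-child has
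$k$ free holes and the graph $H\cup\{g\}$. It contributes at least
$\lambda^{k-\lambda+2}Z(H\cup\{g\})$ leaves: this is trivial if
$Z(H\cup\{g\})\leq0$, and otherwise follows from Lem.~\ref{lem:shearer}(ii) and
the induction hypothesis. By Eq.~\ref{eq:rec} the two contributions add up to
$\Phi$. \qed
\end{proof}

\section{Growth Rate and Resolution Proof Schemata}\label{sec:growth}

\subsection{The growth rate}

\begin{theorem}\label{thm:main}
Let $T$ be the least size of a tree refutation of $C(N-1)$, or of any variant of
$\PHP^m_N$ with $m>N$. For all sufficiently large $N$, and uniformly in $m$,
\[
\left(\frac{N}{e\ln N}\right)^{N}\;\leq\;T\;\leq\;
\left(\frac{(4+o(1))\,N}{e\ln N}\right)^{N}.
\]
In particular, $T=N!\,(c_N/\ln N)^N$ with $1-o(1)\leq c_N\leq4+o(1)$.
\end{theorem}
\begin{proof}
Every variant of $\PHP^m_N$ contains $\PHP^{N+1}_N$, so the upper bound follows
from Thm.~\ref{thm:upper}, together with Lem.~\ref{lem:up} in the case of
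$C(N-1)$.

For the lower bound take $\lambda=\lceil N/\ln N\rceil$. For large $N$ we have
$\lambda\ln\lambda\leq N$, and so
\[
\lambda^{N-\lambda+2}\;\geq\;\lambda^Ne^{-N}\;\geq\;
\left(\frac{N}{e\ln N}\right)^N .
\]
Apply Thm.~\ref{thm:lower} after Lem.~\ref{lem:dt}, or after Lem.~\ref{lem:down}
in the case of $C(N-1)$. The last statement follows from Stirling's formula. \qed
\end{proof}

Since CERES inserts one projection at each leaf, Thm.~\ref{thm:main} also gives
the least number of projections in an ACNF built from a refutation of $C(n)$.

\subsection{Resolution proof schemata}

We use the language of~\cite{DLRW} in the form given in~\cite[Def.~7--9]{CL16}.
A {\em resolution term} is built from clause schemata by the operation
$r(\eta;\eta';P)$, which resolves $\eta$ and $\eta'$ on the pivot $P$. A
{\em resolution proof schema} consists of symbols $\varrho_1,\ldots,\varrho_q$
with rules
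\[
\varrho_i(0,\overline w,\overline u,\overline X)\to\eta_i,\qquad
\varrho_i(k+1,\overline w,\overline u,\overline X)\to\eta_i' .
\]
Here $\overline w$, $\overline u$ and $\overline X$ are numeric, schematic and
clause variables. The resolution terms $\eta_i$ and $\eta'_i$ may have calls of
$\varrho_j$ with $j>i$ at their leaves, and $\eta_i'$ may also have calls of
$\varrho_i$ with first argument $k$. The schema {\em refutes} $C(n)$ if, for
every value of $n$, the initial call $\varrho_1(n,\ldots)$ unfolds to a tree
refutation of $C(n)$ under the accompanying substitutions.

The quadratic depth of decision trees for the pigeonhole principle is well
known, cf.~\cite{LNNW}. We give the short argument because we need it for any
number of pigeons.

\begin{lemma}\label{lem:depth}
Every tree refutation of $C(n)$ has depth at least $N^2/4$.
\end{lemma}
\begin{proof}
By Lem.~\ref{lem:down} we may consider a decision tree for $\PHP^m_N$. Let
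$d=\lfloor N/2\rfloor$. Answer $x_{p,h}$ with yes exactly if $p$ and $h$ are
free and $p$ has been asked at least $d$ times before. This branch is
consistent, so it ends in a pigeon leaf. The last $N-d$ questions to the pigeon
of this leaf were answered no, and therefore concerned occupied holes. Hence at
least $N-d$ pigeons have been placed, each after at least $d+1$ questions.
Finally, $(N-d)(d+1)\geq N^2/4$. \qed
\end{proof}

\begin{theorem}\label{thm:schema}
Suppose that a resolution proof schema refutes $C(n)$, and let $K(n)$ be the
largest first argument of a call in its unfolding at $n$. Then
$K(n)=\Omega(n^2)$. In particular, $C(n)$ is not refuted by any resolution proof
schema in which the numeric arguments of all calls, including the initial one,
are built from $0$, $s$ and variables.
\end{theorem}
\begin{proof}
Along a branch of the unfolding the index of the called symbol never decreases,
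and as long as it stays the same the first argument decreases by one with each
call. So a branch passes through at most $q(K(n)+1)$ calls. Each call contributes
a bounded number of resolution steps to the branch. By Lem.~\ref{lem:depth},
$K(n)=\Omega(n^2)$.

Now suppose that the numeric arguments are built from $0$, $s$ and variables,
with at most $c$ occurrences of $s$ each. For a call, consider the maximum of $n$
and the values of its numeric arguments. This maximum is at most $n+c$ initially
and grows by at most $c$ from one call to the next. If it equals $\mu$ at the
first call of $\varrho_i$ on a branch, then the branch contains at most $\mu+1$
calls of $\varrho_i$. So the maximum is at most $\mu+c(\mu+1)$ up to and
including the first call of the next symbol. There are only $q$ symbols, and
hence $K(n)=O(n)$, a contradiction. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

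The factorial found in the analysis of the NiA-schema is exact for ordered
refutations, but it is not inherent in the pigeonhole principle. For unrestricted
tree-like resolution the growth rate is $(\Theta(N/\log N))^N$, in the
first-order as well as the propositional setting.

Two questions remain. We have not determined the constant $c_N$ of
Thm.~\ref{thm:main} within the interval from $1$ to $4$, and we do not know
whether it converges or depends on the number of pigeons. Also,
Thm.~\ref{thm:schema} does not exclude schemata which compute a recursion
argument of at least quadratic size by means of defined function symbols, and it
does not concern the later calculi of~\cite{Cerna16,CLL}. It would be interesting
to find a natural schematic language which expresses the block procedure, since
the ACNFs obtained from it would be smaller than those of~\cite{CL15} by a
superexponential factor.

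\section{Appendix}

\subsection{Proof of Lem.~\ref{lem:estimate}}\label{app:estimate}

Stage $i$ is reached only if $r_{i-1}\leq N$. So there are at most $N+1$ stages,
and in each of them $1\leq r_i\leq2N+1$. From
$r_i\leq(1+\varepsilon)r_{i-1}+1$ we get
$N-r_{i-1}\leq N+1-r_i/(1+\varepsilon)$. By Lem.~\ref{lem:runs}, and since
$6\ln2<5$, the number of runs is at most
\[
(N+1)\,4^N\max_{1\leq r\leq2N+1}e^{F(r)},\qquad\text{where}\quad
F(r)=(N+1)\ln r-\frac{r\ln r}{1+\varepsilon}+\frac{5r}{\varepsilon}.
\]
Write $\ell=\ln N$. It suffices to show that, for large $N$ and all these $r$,
\begin{equation}\label{eq:F}
F(r)\leq\ln(2N+1)+N\ln\frac{(1+2\varepsilon)N}{e\,\ell}.
\end{equation}
If $r\leq N/\ell^2$, then
\[
F(r)\leq(N+1)\ln\frac{N}{\ell^2}+\frac{5N}{\varepsilon\ell^2}
=N\ln\frac N\ell-N\ln\ell+o(N),
\]
and Eq.~\ref{eq:F} holds because $\ln\ell\to\infty$. If $r>N/\ell^2$, then
$\ln r\geq\ell-2\ln\ell$. For large $N$ this gives
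\[
\frac{\ln r}{1+\varepsilon}-\frac5\varepsilon\geq\frac{\ell}{1+2\varepsilon},
\qquad\text{and hence}\qquad
F(r)\leq\ln(2N+1)+N\ln r-\frac{r\,\ell}{1+2\varepsilon}.
\]
The last expression is concave in $r$. It attains its maximum at
$r=(1+2\varepsilon)N/\ell$, where it equals the right side of Eq.~\ref{eq:F}.
\qed

\subsection{Proof of Lem.~\ref{lem:shearer}}\label{app:shearer}

By Eq.~\ref{eq:rec}, adding an edge of $H$ to a subgraph of $H$ does not
increase $Z$. This proves (i).

For (ii) we first show that, for every positive graph $H$, every $H'\subseteq H$
and every set $X$ of edges,
\begin{equation}\label{eq:ratio}
\frac{Z(H'\setminus X)}{Z(H')}\;\leq\;\frac{Z(H\setminus X)}{Z(H)} .
\end{equation}
We use induction on $|H|$. If $X\cap H=\emptyset$, both sides are $1$. Otherwise
choose $g\in X\cap H$, and put $H_0=H\setminus\{g\}$ and
$H_0'=H'\setminus\{g\}$. We claim that
\begin{equation}\label{eq:one}
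\frac{Z(H_0')}{Z(H')}\;\leq\;\frac{Z(H_0)}{Z(H)} .
\end{equation}
If $g\notin H'$, the left side is $1$ and the claim follows from (i). If
$g\in H'$, then Eq.~\ref{eq:rec} and the induction hypothesis for $H_0$, $H_0'$
and $\Gamma(g)$ give
\[
\frac{Z(H)}{Z(H_0)}
=1-\frac{Z(H_0\setminus\Gamma(g))}{\lambda\,Z(H_0)}
\leq1-\frac{Z(H_0'\setminus\Gamma(g))}{\lambda\,Z(H_0')}
=\frac{Z(H')}{Z(H_0')} .
\]
Both ends are positive, so taking reciprocals proves Eq.~\ref{eq:one}.
Multiplying Eq.~\ref{eq:one} by the induction hypothesis for $H_0$, $H_0'$ and
$X$ gives Eq.~\ref{eq:ratio}.

Now let $g\notin H$ and $Z(H\cup\{g\})>0$. For every $H'\subseteq H$,
Eq.~\ref{eq:rec} \& \ref{eq:ratio} give
\[
\frac{Z(H'\cup\{g\})}{Z(H')}
=1-\frac{Z(H'\setminus\Gamma(g))}{\lambda\,Z(H')}
\geq1-\frac{Z(H\setminus\Gamma(g))}{\lambda\,Z(H)}
=\frac{Z(H\cup\{g\})}{Z(H)}>0 .
\]
So $Z$ is positive on the subgraphs of $H\cup\{g\}$ which contain $g$. It is
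positive on the others because $H$ is positive. \qed

\end{document}
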